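# A sharp threshold for second order necessary conditions in stochastic control with almost sure integral constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bonnans and Silva proved that the second variation of a stochastic control problem is nonnegative on the critical cone when the admissible set is polyhedric. Under their assumptions on the data, we determine how far this conclusion extends to controls with values in a polytope that satisfy finitely many almost sure linear integral constraints, with deterministic weights taking finitely many values. A function $\rho(\varepsilon)$ measures the almost active constraints and the tail of the gradient of the cost. For a nondecreasing $M:(0,1]\to(0,1]$, the bound $\rho\le M$ near zero guarantees the second order condition if and only if $\int_0^1\log M=-\infty$. The counterexamples are linear-quadratic, have a single integral constraint, and are global minima with quadratic growth. For bounded gradients and polynomial decay of $\rho$, we find the exact range of $p$ for which the condition survives on $L^p$ directions. We also give a problem whose integral constraints are almost surely inactive and whose second variation is negative on every nonzero element of an infinite dimensional critical cone.

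**Key-words:** Stochastic optimal control, second order necessary conditions, polyhedricity, almost sure constraints, swing contracts, error bounds.

## 1 Introduction

Consider a state $y_u$ driven by an adapted control $u$ through
$$dy(t)=f(t,y(t),u(t))\,dt+\sigma(t,y(t),u(t))\,dW(t),\qquad y(0)=y_0,$$
and the cost
$$J(u):=\mathbb E\Big(\int_0^T\ell(t,y_u(t),u(t))\,dt+\phi(y_u(T))\Big).$$
The coefficients may be random. Given a closed convex subset $\mathcal U$ of the space $L^2_{\mathcal F}$ of square integrable adapted processes, the problem is
$$\operatorname{Min}\ J(u)\quad\text{subject to }u\in\mathcal U.\tag{P}$$
Let $\bar u$ be a local solution, $\Upsilon_2$ the second variation of $J$ at $\bar u$, and $C(\bar u)$ the critical cone. Bonnans and Silva [4, Theorem 20] established that
$$\Upsilon_2(v)\ge0\quad\text{for all }v\in C(\bar u)\tag{1}$$
when $\mathcal U$ is polyhedric. Their theorem allows nonlocal constraints, but they verify polyhedricity only for pointwise polyhedral ones.

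We study the nonlocal sets
$$\mathcal U:=\Big\{u\in L^2_{\mathcal F}\ ;\ u(t,\omega)\in U\ \text{a.e.},\quad \int_0^TA(t)u(t)\,dt\le b\ \text{ a.s.}\Big\},\tag{2}$$
where $U$ is a polytope and the deterministic matrix $A(t)$ takes finitely many values. The model case is $0\le u\le1$ with bounds on the volume $\int_0^Tu\,dt$, which describes the exercise of a swing contract [1, 2]. If $U$ is a box and the controls are deterministic, the set (2) is polyhedric [14]. One may therefore expect (1) to hold for adapted controls too.

Later work on second order conditions in stochastic control treats nonconvex control sets by means of second order tangent sets [7], evolution equations [11], and state constraints in expectation [6]. To our knowledge it does not decide (1) for (2). On the abstract side, Christof and Wachsmuth [5] express second order conditions through a directional curvature functional, which must then be computed for the set at hand. Two classical effects suggest that it may be nonzero here. Infinitely many linear inequalities can produce curvature (Kawasaki [10]), and so can the averaging of piecewise linear recourse costs (Schultz [13]).

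We locate the threshold at which such curvature appears. Let $s\ge0$ be the slack of the inequalities in (2) at $\bar u$, and let $H_u$ be the gradient of $J$. In (5) below we combine the distributions of the small positive values of $s$ and of the large values of $|H_u|$ into a function $\rho$. Under the assumptions of [4] on the data, we prove the following.

* For a nondecreasing $M:(0,1]\to(0,1]$, condition (1) holds at all local solutions with $\rho\le M$ near zero **if and only if** $\int_0^1\log M(\varepsilon)\,d\varepsilon=-\infty$ (theorems 6 and 11). For example, when $H_u$ is bounded, integrability of $e^{c/s}$ on $\{s>0\}$ for some $c>0$ is enough. Integrability of $e^{1/s^a}$ with $a<1$ is not.
* If $H_u$ is bounded and $\{0<s<\varepsilon\}$ has measure $O(\varepsilon^\gamma)$, then $\Upsilon_2\ge0$ is guaranteed on the critical directions in $L^p$, $2\le p<\infty$, exactly when $2/p+1/\gamma\le1$ (propositions 8 and 12).
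* With no assumption on $s$, the inequality in (1) can fail for every nonzero critical direction, at a unique global solution where the integral constraints are almost surely inactive (theorem 13).

The two equivalences concern classes of problems: an individual problem beyond the threshold may still satisfy (1). The positive results apply at points where $\mathcal U$ is not polyhedric and where second order tangent sets are empty (remark 2). They rest on an adapted version of Hoffman's error bound [9] and on a truncation at suitably selected levels. A similar use of exponential integrability occurs in the work of Zhikov and Surnachev on density in weighted Sobolev spaces [15, 16].

Section 2 fixes the setting, and section 3 approximates tangent directions by admissible controls. The necessary conditions are proved in section 4 and the counterexamples are built in section 5. The appendix contains the proof of the error bound.

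## 2 Notation, assumptions and statement of the problem

The filtration $(\mathcal F_t)$ is the augmented filtration of the Brownian motion $W$. We write $L^p_{\mathcal F}$ for the progressively measurable $\mathbb R^m$-valued processes in $L^p(dt\otimes\mathbb P)$, $\|\cdot\|_p$ for the norm, and $\langle\cdot,\cdot\rangle$ for the scalar product when $p=2$. The letter $C$ denotes constants that may change from line to line.

Throughout we make the assumptions of [4]. The coefficients are measurable, $f,\sigma,\ell$ are adapted, and the following hold uniformly in $(t,\omega)$.

**(H1)** The maps $f,\sigma$ are $C^3$ in $(y,u)$ and grow at most linearly. Their first and second derivatives are bounded, and their second derivatives are Lipschitz.

**(H2)** The maps $\ell,\phi$ are $C^2$ and grow at most quadratically. Their first derivatives grow at most linearly, and their second derivatives are bounded and Lipschitz.

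**(H3)** Either $\ell,\phi$ are Lipschitz and $\sigma_{uu}\equiv0$, or $f,\sigma$ are affine in $(y,u)$.

These assumptions are used only through the next result.

**Proposition 1** ([4, Corollary 14]). *Given $\bar u\in L^2_{\mathcal F}$, there are $H_u\in L^2_{\mathcal F}$ and a continuous quadratic form $\Upsilon_2$ on $L^2_{\mathcal F}$ such that, with $\Upsilon_1(v):=\langle H_u,v\rangle$,*
$$\big|J(\bar u+v)-J(\bar u)-\Upsilon_1(v)-\tfrac12\Upsilon_2(v)\big|\le C\|v\|_\infty\|v\|_2^2\quad\text{whenever }\|v\|_\infty\le1.\tag{3}$$

In [4] both forms are written in terms of the Hamiltonian. Since (3) determines them uniquely, in the examples we may read them directly from $J$.

From now on $\mathcal U$ is a nonempty set of the form (2). Here $U=\{a\in\mathbb R^m;\ Da\le d\}$ is bounded, $d\in\mathbb R^{n_1}$, $b\in\mathbb R^{n_2}$, and $A:[0,T]\to\mathbb R^{n_2\times m}$ is measurable with finite range. Equalities are written as pairs of inequalities. No constraint qualification is assumed.

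We call $\bar u\in\mathcal U$ a *weak local solution* if it minimizes $J$ on the intersection of $\mathcal U$ with an $L^\infty$ ball centered at $\bar u$. Every local solution for the $L^2$ norm is one. The radial, tangent and critical cones are
$$\mathcal R_{\mathcal U}(\bar u):=\mathbb R_+(\mathcal U-\bar u),\qquad \mathcal T_{\mathcal U}(\bar u):=\operatorname{clo}_2\mathcal R_{\mathcal U}(\bar u),\qquad C(\bar u):=\mathcal T_{\mathcal U}(\bar u)\cap\ker\Upsilon_1,$$
where $\operatorname{clo}_2$ denotes the closure in $L^2_{\mathcal F}$. If $\mathcal U$ is polyhedric at a solution, the radial critical directions are dense in $C(\bar u)$. All radial directions are bounded, so the density assumptions (H4) and (H5) of [4] hold automatically. Polyhedricity is thus the only hypothesis of [4, Theorem 20] in question.

Let $(\Xi,\mu)$ be the disjoint union of $n_1$ copies of $([0,T]\times\Omega,dt\otimes\mathbb P)$ and $n_2$ copies of $(\Omega,\mathbb P)$. Define functions on $\Xi$ by
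$$\Lambda u:=\Big(Du,\ \int_0^TAu\,dt\Big),\qquad s:=(d,b)-\Lambda\bar u\ge0.\tag{4}$$
The map $\Lambda$ is bounded from $L^p_{\mathcal F}$ to $L^p(\mu)$. The *profile* of the problem at $\bar u$ is
$$\rho(\varepsilon):=\inf_{1\le h\le1/\varepsilon}\Big\{\mu(0<s<\varepsilon h)+\big\|H_u\mathbf 1_{\{|H_u|>h\}}\big\|_2^2\Big\},\qquad\varepsilon\in(0,1].\tag{5}$$
If $|H_u|\le1$, then $\rho(\varepsilon)=\mu(0<s<\varepsilon)$.

## 3 Admissible approximations of a tangent direction

For $u\in L^2_{\mathcal F}$, the violation of the integral constraints is the random variable
$$V(u):=\max_j\Big(\int_0^TAu\,dt-b\Big)_j^+.$$
The next lemma removes this violation without anticipating the future.

**Lemma 2.** *There is a constant $C$ such that, for every $u\in L^2_{\mathcal F}$ with values in $U$, some $\tilde u\in\mathcal U$ satisfies*
$$\int_0^T|\tilde u-u|\,dt\le C\,V(u)\quad\text{a.s.}$$

*Proof.* The proof is given in section 6. □

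Fix $\bar u\in\mathcal U$ and $v\in\mathcal T_{\mathcal U}(\bar u)$, and set
$$\psi:=(\Lambda v)^+\in L^2(\mu),\qquad e(\theta):=\int_\Xi(\theta\psi-s)^+d\mu,\qquad\theta>0.$$
We have $\psi=0$ a.e. on $\{s=0\}$, because this holds for radial directions and passes to limits. Hence, for all $\theta,\delta>0$,
$$e(\theta)\le\theta\int_{\{0<s<\delta\}}\psi\,d\mu+\theta\int_{\{\psi>\delta/\theta\}}\psi\,d\mu.\tag{6}$$

**Lemma 3.** *There are controls $u_\theta=\bar u+\theta v+r_\theta\in\mathcal U$ such that, as $\theta\downarrow0$,*
$$\|r_\theta\|_1\le Ce(\theta),\qquad\|r_\theta\|_2\le Ce(\theta)^{1/2}+o(\theta).$$

*Proof.* Let $u'$ be the pointwise projection of $\bar u+\theta v$ onto $U$, and let $r':=u'-\bar u-\theta v$. By Hoffman's bound [9], the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. Therefore $\|r'\|_1\le Ce(\theta)$ and, by dominated convergence,
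$$\|r'\|_2\le C\theta\,\|(\psi-s/\theta)^+\|_{L^2(\mu)}=o(\theta).$$
Moreover,
$$\mathbb EV(u')\le\mathbb EV(\bar u+\theta v)+C\|r'\|_1\le Ce(\theta).$$
Lemma 2 gives $u_\theta\in\mathcal U$ with $\|u_\theta-u'\|_1\le Ce(\theta)$. Both controls take values in the bounded set $U$, so also $\|u_\theta-u'\|_2^2\le Ce(\theta)$. □

**Proposition 4.** *Let $\bar u$ be a weak local solution and $v\in C(\bar u)$. Suppose that there are positive $\theta_k\to0$ and $h_k\ge1$ with*
$$h_k\,e(\theta_k)=o(\theta_k^2),\qquad\big\|H_u\mathbf 1_{\{|H_u|>h_k\}}\big\|_2=O(\theta_k).\tag{7}$$
*Then $\Upsilon_2(v)\ge0$.*

*Proof.* By lemma 3, $\|r_{\theta_k}\|_2=o(\theta_k)$. Thus $v_k:=v+r_{\theta_k}/\theta_k$ converges to $v$ in $L^2_{\mathcal F}$. Since $\Upsilon_1(v)=0$,
$$|\Upsilon_1(\theta_kv_k)|\le h_k\|r_{\theta_k}\|_1+\big\|H_u\mathbf 1_{\{|H_u|>h_k\}}\big\|_2\|r_{\theta_k}\|_2=o(\theta_k^2).$$
The perturbations $\theta_kv_k$ need not be uniformly small, so we contract them. For $\eta\in(0,1)$, convexity gives $\bar u+\eta\theta_kv_k\in\mathcal U$, and $\|\eta\theta_kv_k\|_\infty\le\eta\operatorname{diam}U$. For small $\eta$ and all $k$, local optimality and (3) imply
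$$0\le\eta\,\Upsilon_1(\theta_kv_k)+\tfrac12\eta^2\theta_k^2\Upsilon_2(v_k)+C\eta^3\theta_k^2\|v_k\|_2^2.$$
Divide by $\eta^2\theta_k^2$, let $k\to\infty$, and then let $\eta\downarrow0$. □

## 4 Necessary conditions: The case of a rapidly decreasing profile

### 4.1 Square integrable directions

For a direction that is only square integrable, the steps $\theta_k$ have to be chosen according to its distribution. The following lemma makes this choice.

**Lemma 5.** *Let $M:(0,1]\to(0,1]$ be nondecreasing with $\int_0^1\log M=-\infty$. Let $0\le\psi\in L^2(\mu)$ and $G(R):=\int_{\{\psi>R\}}\psi\,d\mu$. For every integer $k\ge1$ there are $\varepsilon\in(0,1/k)$ and $R$ such that*
$$k\le R\le\varepsilon^2M(\varepsilon)^{-1/4},\qquad R\,G(R)\le\varepsilon/k.$$

*Proof.* Suppose that this fails for some $k$. Then, for every $R\ge k$, the set
$$E_R:=\{\varepsilon\in(0,1/k);\ R\le\varepsilon^2M(\varepsilon)^{-1/4}\}$$
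is contained in $(0,kRG(R))$. Tonelli's theorem gives
$$\int_0^{1/k}\log^+\frac{\varepsilon^2M(\varepsilon)^{-1/4}}{k}\,d\varepsilon=\int_k^\infty|E_R|\,\frac{dR}R\le k\int_0^\infty G(R)\,dR=k\|\psi\|^2_{L^2(\mu)}.$$
The left-hand side is infinite, because $\log\varepsilon$ is integrable and $\int_0^{1/k}\log M=-\infty$. This is a contradiction. □

**Theorem 6.** *Assume (H1)–(H3), and let $\bar u$ be a weak local solution of (P) with $\mathcal U$ given by (2). Suppose that $\rho\le M$ near zero, where $M:(0,1]\to(0,1]$ is nondecreasing and*
$$\int_0^1\log M(\varepsilon)\,d\varepsilon=-\infty.$$
*Then $\Upsilon_2(v)\ge0$ for all $v\in C(\bar u)$.*

*Proof.* Let $v\in C(\bar u)$. Take $(\varepsilon_k,R_k)$ from lemma 5 with $\psi=(\Lambda v)^+$, and put $M_k:=M(\varepsilon_k)$. For large $k$, definition (5) provides $h_k\in[1,1/\varepsilon_k]$ with
$$\mu(0<s<\varepsilon_kh_k)+\big\|H_u\mathbf 1_{\{|H_u|>h_k\}}\big\|_2^2\le2M_k.$$
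Set $\theta_k:=\varepsilon_kh_k/R_k$. Then
$$M_k^{1/2}\le M_k^{1/4}/\varepsilon_k\le\theta_k\le1/k.$$
So $\theta_k\to0$ and the second condition in (7) holds.

Now use (6) with $\delta=\varepsilon_kh_k$, together with the Cauchy–Schwarz inequality. Since $\delta/\theta_k=R_k$ and $h_k/\theta_k=R_k/\varepsilon_k$,
$$\frac{h_ke(\theta_k)}{\theta_k^2}\le\frac{R_k}{\varepsilon_k}\Big(\|\psi\|_{L^2(\mu)}\sqrt{2M_k}+G(R_k)\Big)\le\sqrt2\,\|\psi\|_{L^2(\mu)}\,\varepsilon_kM_k^{1/4}+\frac1k\longrightarrow0.$$
Proposition 4 concludes the proof. □

**Corollary 7.** *Condition (1) holds at a weak local solution in each of the following cases.*

(a) *$H_u$ is bounded and $e^{c/s}$ is integrable on $\{s>0\}$ for some $c>0$.*

(b) *$s$ is bounded away from zero on $\{s>0\}$ and $e^{c|H_u|}$ is integrable for some $c>0$.*

*Proof.* In case (a), take $h=\max(1,\|H_u\|_\infty)$ in (5). In case (b), take $h=\delta/\varepsilon$, where $\delta\in(0,1]$ is a lower bound for the positive values of $s$. In both cases Markov's inequality gives $\rho(\varepsilon)\le e^{-c'/\varepsilon}$ for some $c'>0$ and all small $\varepsilon$. □

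### 4.2 More integrable directions

**Proposition 8.** *Let $\bar u$ be a weak local solution with $H_u$ bounded and $\mu(0<s<\varepsilon)=O(\varepsilon^\gamma)$, where $\gamma>0$. If $p\in[2,\infty)$ and $2/p+1/\gamma\le1$, then*
$$\Upsilon_2(v)\ge0\quad\text{for all }v\in\operatorname{clo}_2\big(C(\bar u)\cap L^p_{\mathcal F}\big).$$

*Proof.* Let $v\in C(\bar u)\cap L^p_{\mathcal F}$. By (6) and Hölder's inequality,
$$\frac{e(\theta)}\theta\le C\delta^{\gamma(p-1)/p}\|\psi\mathbf 1_{\{0<s<\delta\}}\|_{L^p(\mu)}+\Big(\frac\theta\delta\Big)^{p-1}\|\psi\mathbf 1_{\{\psi>\delta/\theta\}}\|^p_{L^p(\mu)}.$$
For $\delta=\theta^{p/(p+\gamma)}$, both norms tend to zero, so both terms are $o(\theta^{\gamma(p-1)/(p+\gamma)})$. The hypothesis on $p$ and $\gamma$ says that this exponent is at least $1$. Hence $e(\theta)=o(\theta^2)$, and proposition 4 applies with a constant sequence $h_k$. The inequality extends to the closure by continuity of $\Upsilon_2$. □

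## 5 Counterexamples: The case of a slowly decreasing profile

In this section $u$ and $W$ are scalar. The coefficients of the examples are random and discontinuous in time, as (H1)–(H3) allow. See also remark 3.

### 5.1 A family of linear-quadratic problems

Let $T=4$ and
$$\mathcal U=\Big\{u\in L^2_{\mathcal F}\ ;\ 0\le u\le1,\quad\int_0^4u\,dt\le\tfrac32\ \text{ a.s.}\Big\}.\tag{8}$$
The control $u\equiv1/4$ satisfies all these inequalities strictly.

In the construction, a deviation made on $[0,1)$ can be undone at no first order cost during a later time window. The capacity of this window is unknown at time $1$ and is occasionally very small.

Fix sequences $(\delta_k,L_k,h_k)_{k\ge1}$ with
$$\delta_k,L_k\in(0,\tfrac12],\qquad1\le h_k\le k^2,\qquad h_k\le h_{k+1},\qquad\sum_k\frac{4^{-k}}{L_k}<\infty,\tag{9}$$
and put $c_k:=\delta_kL_k$.

Let $B:=W(2)-W(1)$. Define $x_0:=-\infty$ and $x_k$ by $\mathbb P(B\ge x_k)=4^{-k}$. Set $N:=k$ on $\{x_{k-1}\le B<x_k\}$, so that $\mathbb P(N=k)=3\cdot4^{-k}$. Let
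$$\chi:=\operatorname{sign}\big(2W(3/2)-W(1)-W(2)\big).$$
Both $N$ and $\chi$ are $\mathcal F_2$-measurable, and $\mathcal F_1$, $N$, $\chi$ are independent.

Write $L:=L_N$. Let $a:=\delta_N$ if $\chi=1$ and $a:=1-\delta_N$ if $\chi=-1$. Define
$$\bar u:=\tfrac12\mathbf 1_{[0,1)}+a\,\mathbf 1_{[2,2+L)}+\mathbf 1_{[3+aL,4]}.$$
This control is adapted and has volume $3/2$. Its free set is $\Phi:=[0,1)\cup[2,2+L)$. With $S(t):=\mathbb E(h_N|\mathcal F_t)$, set
$$g:=\begin{cases}0&\text{where }\bar u=0,\\-S/4&\text{on }\Phi,\\-S/2&\text{where }\bar u=1.\end{cases}$$
Finally, for $w\in L^2_{\mathcal F}$ define the random variables
$$z(w):=\int_0^1w\,dt,\qquad\Delta(w):=\int_{\Phi^c}|w|\,dt+\Big|\int_0^4w\,dt\Big|.$$

**Lemma 9.** *Assume (9).*

(i) *For all $\alpha,\beta\ge0$ there is a problem with affine dynamics and quadratic cost, satisfying (H1)–(H3), such that $\ell_{uu}=2\alpha$ and*
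$$J(\bar u+w)=J(\bar u)+\langle g,w\rangle+\alpha\|w\|_2^2-\beta\,\mathbb Ez(w)^2.\tag{10}$$

(ii) *For $w\in\mathcal T_{\mathcal U}(\bar u)$ we have $\langle g,w\rangle=\frac14\mathbb E[h_N\Delta(w)]$. For $w\in\mathcal U-\bar u$ we also have*
$$\Delta(w)\ge(\chi z(w)-c_N)^+\quad\text{a.s.}\tag{11}$$

(iii) *The direction $\bar v:=\mathbf 1_{[0,1)}-L^{-1}\mathbf 1_{[2,2+L)}$ belongs to $\mathcal T_{\mathcal U}(\bar u)$, and $\langle g,\bar v\rangle=0$.*

*Proof.* (i) Take the state $y=(X,Z)$, where
$$dX=\mathbf 1_{[0,1)}(t)(u-\tfrac12)\,dt,\quad X(0)=0,\qquad dZ=\mathbf 1_{[1,2)}(t)Z\,dW,\quad Z(0)=1.$$
The second component is a positive martingale $\bar Z$ that does not depend on $u$, and $\bar Z(4)=e^{B-1/2}$. Since $x_k\sim(2k\log4)^{1/2}$, we have $h_N\le N^2\le C(1+\bar Z(4))$. Conditioning gives $S\le C(1+\bar Z)$. Thus $\kappa:=g/(1+\bar Z)$ is bounded and adapted. The data
$$\ell(t,X,Z,u):=\kappa(t)(1+Z)u+\alpha(u-\bar u(t))^2,\qquad\phi(X,Z):=-\beta X^2$$
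have the required properties.

(ii) Let $\varsigma$ equal $1$ where $\bar u=0$, $0$ on $\Phi$, and $-1$ where $\bar u=1$. Then $g=(\varsigma-1)S/4$. Since $(\varsigma-1)w$ is adapted,
$$\langle g,w\rangle=\tfrac14\,\mathbb E\Big[h_N\int_0^4(\varsigma-1)w\,dt\Big].$$
A tangent $w$ satisfies $\varsigma w=|w|$ on $\Phi^c$ and $\int_0^4w\,dt\le0$. So the inner integral equals $\Delta(w)$.

Now let $w\in\mathcal U-\bar u$. The bounds on the control give $\chi w\ge-\delta_N$ on $[2,2+L)$. Therefore
$$\Delta(w)\ge\Big|\int_\Phi w\,dt\Big|\ge\chi\int_\Phi w\,dt\ge\chi z(w)-c_N.$$

(iii) By (9), $\|\bar v\|_2^2=1+\mathbb E(1/L)<\infty$. Let $v_k:=\bar v$ on $\{N\le k\}$ and $v_k:=\mathbf 1_{[0,1)}-2\cdot\mathbf 1_{[7/2,4]}$ on $\{N>k\}$. This process is adapted and has zero integral. As $\bar u=1$ on $[7/2,4]$, we get $\bar u+\theta v_k\in\mathcal U$ for $0\le\theta\le\min_{j\le k}c_j$. Moreover,
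$$\|v_k-\bar v\|_2^2=\mathbb E\big[(2+1/L)\mathbf 1_{\{N>k\}}\big]\to0.$$
Hence $\bar v$ is tangent. Since $\Delta(\bar v)=0$, part (ii) gives $\langle g,\bar v\rangle=0$. □

**Proposition 10.** *Assume (9) and $c_k=4^{-k}h_k$ for all $k$. In lemma 9(i), take $\beta=1/64$ and $\alpha=1/(128\|\bar v\|_2^2)$. Then $H_u=g$,*
$$J(u)\ge J(\bar u)+\alpha\|u-\bar u\|_2^2\quad\text{for all }u\in\mathcal U,\tag{12}$$
*and $\bar v\in C(\bar u)$ satisfies $\Upsilon_2(\bar v)=-1/64$.*

*Proof.* Let $w\in\mathcal U-\bar u$ and $z:=z(w)$. Then $|z|\le1/2$ and $z$ is $\mathcal F_1$-measurable. Lemma 9(ii) and independence give
$$\langle g,w\rangle\ge\tfrac14\mathbb E\big[h_N(\chi z-c_N)^+\big]=\tfrac38\,\mathbb E\sum_kc_k(|z|-c_k)^+.$$
We have $c_1=1/4$, $c_{k+1}\ge c_k/4$ and $c_k\to0$. If $z\ne0$, the first index $k$ with $c_k\le|z|/2$ therefore satisfies $c_k\ge|z|/8$. Its term in the sum is at least $z^2/16$. Consequently
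$$\langle g,w\rangle\ge\tfrac3{128}\mathbb Ez^2\ge\beta\,\mathbb Ez^2,$$
and (12) follows from (10).

By (10), $H_u=g$ and $\Upsilon_2(\bar v)=2\alpha\|\bar v\|_2^2-2\beta=-1/64$. Lemma 9(iii) shows that $\bar v$ is critical. □

### 5.2 Sharpness of the necessary conditions

**Theorem 11.** *Let $M:(0,1]\to(0,1]$ be nondecreasing with $\int_0^1\log M>-\infty$. There is a problem on the set (8), satisfying (H1)–(H3), with affine dynamics, quadratic cost and constant $\ell_{uu}>0$, which has a global solution $\bar u$ such that:*

* *the quadratic growth condition (12) holds;*
* *$\rho\le M$ near zero;*
* *condition (1) fails.*

*In addition, one may require either* (a) *$|H_u|\le1/2$, or* (b) *that $s$ takes only the values $0$, $1/2$ and $1$.*

*Proof.* Define
$$\varepsilon_k:=\min\Big\{\tfrac12,\ k^{-2}+\big|\{\varepsilon\in(0,1];\ M(\varepsilon)<2^{-k}\}\big|\Big\}.$$
This sequence is nonincreasing, $\varepsilon_k\ge1/(2k^2)$, and
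$$\sum_k\varepsilon_k\le\sum_kk^{-2}+\int_0^1\log_2(1/M)\,d\varepsilon<\infty.$$
For large $k$, monotonicity of $M$ gives $M\ge2^{-k}$ on $[\varepsilon_k,1]$.

Set $L_k:=4^{-k}/\varepsilon_k$, so that $L_k\le2k^24^{-k}\le1/2$. Choose
$$\text{(a)}\ \ \delta_k=\varepsilon_k,\ \ h_k=1,\qquad\text{or}\qquad\text{(b)}\ \ \delta_k=\tfrac12,\ \ h_k=\frac1{2\varepsilon_k}.$$
In both cases (9) holds and $c_k=4^{-k}h_k$. By proposition 10, it only remains to bound the profile. Let $\varepsilon$ be small, and let $k$ be the large index with $\varepsilon_{k+1}<\varepsilon\le\varepsilon_k$. Then $M(\varepsilon)\ge2^{-k-1}$.

In case (a), $S\equiv1$ and $|H_u|\le1/2$. A positive slack below $\varepsilon$ occurs only on the window $[2,2+L)$, for one of the two bounds, and only when $N>k$. Hence
$$\rho(\varepsilon)\le\mathbb P(N>k)=4^{-k}\le M(\varepsilon).$$

In case (b), $s$ takes the values $0,1/2,1$. Use $h=h_k$ in (5). The first term vanishes because $\varepsilon h_k\le1/2$. On $\{|g|>h_k\}$ we have $|g|\le S/2\le S-h_k$. By Jensen's inequality, for large $k$,
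$$\rho(\varepsilon)\le4\,\mathbb E\big[((h_N-h_k)^+)^2\big]\le4\,\mathbb E\big[N^4\mathbf 1_{\{N>k\}}\big]\le2^{-k-1}\le M(\varepsilon).\qquad\square$$

**Remark 1.** Both parts of corollary 7 have the best exponent. Given $0<a<a'<1$, apply theorem 11 with $M(\varepsilon)=\exp(-\varepsilon^{-a'})$. In case (a), $\rho(\varepsilon)=\mu(0<s<\varepsilon)$, so $\exp(s^{-a})$ is integrable on $\{s>0\}$. In case (b), $\mu(s=1/2)\ge2$, so for small $\varepsilon$ the infimum in (5) is attained at $h=1/(2\varepsilon)$. It follows that $\exp(|H_u|^a)$ is integrable.

**Proposition 12.** *Let $p\in[2,\infty)$ and $\gamma>0$ satisfy $2/p+1/\gamma>1$. There is a linear-quadratic problem on (8), satisfying (H1)–(H3), with a global solution at which $H_u$ is bounded, $\mu(0<s<\varepsilon)=O(\varepsilon^\gamma)$, and $\Upsilon_2(\bar v)<0$ for some $\bar v\in C(\bar u)\cap L^p_{\mathcal F}$.*

*Proof.* Replacing $\gamma$ by $\max(\gamma,1)$ preserves the hypothesis, so assume $\gamma\ge1$. Put $\lambda:=2/(1+\gamma)\in(0,1]$ and
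$$h_k=1,\qquad\delta_k=\tfrac12\,4^{-\lambda(k-1)},\qquad L_k=\tfrac12\,4^{-(1-\lambda)(k-1)}.$$
Then $c_k=4^{-k}$. The hypothesis is equivalent to $(1-\lambda)(p-1)<1$, that is, to $\mathbb EL^{1-p}<\infty$. Thus (9) holds and $\bar v\in L^p_{\mathcal F}$.

Since $4^{-k}L_k$ is a constant multiple of $\delta_k^\gamma$, for $\varepsilon\le1/2$ we have
$$\mu(0<s<\varepsilon)=\sum_{k:\,\delta_k<\varepsilon}3\cdot4^{-k}L_k=O(\varepsilon^\gamma).$$
Proposition 10 gives the remaining assertions. □

**Remark 2.** Theorem 6 goes beyond conditions based on polyhedricity or on second order tangent sets in $L^2_{\mathcal F}$. In lemma 9 take $\delta_k=1/2$, $h_k=1$, $L_k=3^{-k}$ and $\beta=0$. Then $\bar u$ is a solution and $\rho=0$ near zero. So theorem 6 applies to this cost, and to any other cost with gradient $g$ for which $\bar u$ is a weak local solution.

Let $v\in C(\bar u)$. By lemma 9(ii), $\Delta(v)=0$. If $\bar u+\theta v+r\in\mathcal U$, then (11) gives
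$$3\int_0^4|r|\,dt\ge\big(\theta\chi z(v)-3^{-N}/2\big)^+.$$
Suppose that $\mathbb P(|z(v)|\ge\zeta)>0$ for some $\zeta>0$. The right-hand side is at least $\theta\zeta/2$ on $\{\chi z(v)\ge\zeta,\ 3^{-N}\le\theta\zeta\}$. For small $\theta$, this event has probability at least $c\,\theta^{\log_34}$, with $c>0$. Since $\log_34<2$,
$$\operatorname{dist}_{L^2}(\bar u+\theta v,\mathcal U)/\theta^2\to\infty.$$
The second order tangent set is therefore empty for every $v$ in the nonempty relatively open set $\{v\in C(\bar u);\ z(v)\ne0\}$. In particular, both polyhedricity and the extended polyhedricity of [3] fail.

### 5.3 On the failure in all critical directions

We now let the opportunity for free corrections end, with positive probability, at each gap of a Cantor set.

**Theorem 13.** *Let $T=5$ and*
$$\mathcal U=\Big\{u\in L^2_{\mathcal F}\ ;\ 0\le u\le1,\quad1\le\int_0^5u\,dt\le2\ \text{ a.s.}\Big\}.$$
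*There is a problem with affine dynamics and concave quadratic cost, satisfying (H1)–(H3), which has a unique global solution $\bar u$, and for which:*

(i) *$1<\int_0^5\bar u\,dt<2$ a.s.;*

(ii) *$C(\bar u)$ is an infinite dimensional subspace;*

(iii) *$\Upsilon_2(v)<0$ for every $v\in C(\bar u)\setminus\{0\}$.*

*Proof.* *Construction.* Let $F\subset[0,1]$ be closed, nowhere dense and of measure $1/2$, with $0,1\in F$. Let $O_j=(t_j,t_j')$, $j\ge0$, be the components of $(0,2)\setminus F$, with $O_0=(1,2)$.

Let $\xi_j$ be the standard normal distribution function evaluated at $(W(t_j')-W(t_j))/|O_j|^{1/2}$. It is uniform on $(0,1)$ and independent of $\mathcal F_{t_j}$. Call $O_j$ *marked* if $\xi_j<|O_j|$. The gap $O_0$ is always marked, and by the Borel–Cantelli lemma only finitely many gaps are marked, a.s. Let $O_\nu$ be the leftmost marked gap, and set
$$\tau:=t_\nu',\qquad Y:=\xi_\nu/|O_\nu|\in(0,1),\qquad\Phi:=F\cap[0,\tau).$$
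Then $\tau\le2$ is a stopping time and $Y$ is $\mathcal F_2$-measurable. Also $\mathbb P(\tau=2)\ge1-\sum_{j\ge1}|O_j|=1/2$.

The adapted control
$$\bar u:=\tfrac12\mathbf 1_\Phi+\mathbf 1_{[2,\;3+Y-|\Phi|/2)}$$
has volume $1+Y$, which proves (i). It equals $1$ on $[2,5/2]$ and $0$ on $[4,5]$. Take
$$dy=\mathbf 1_\Phi(t)(u-\tfrac12)\,dt,\quad y(0)=0,\qquad\ell=(1-2\bar u(t))u,\qquad\phi=-y^2/4.$$
Writing now $z(w):=\int_\Phi w\,dt$, we have exactly
$$J(\bar u+w)=J(\bar u)+\Upsilon_1(w)-\tfrac14\mathbb Ez(w)^2,\qquad\Upsilon_2(w)=-\tfrac12\mathbb Ez(w)^2.$$
For tangent $w$, moreover, $\Upsilon_1(w)=\mathbb E\int_{\Phi^c}|w|\,dt$.

*Two properties of $z$.* Let $E_j\in\mathcal F_{t_j}$ be the event that no gap to the left of $O_j$ is marked. Then $\{\nu=j\}=E_j\cap\{\xi_j<|O_j|\}$. On this event, $z(w)$ equals the $\mathcal F_{t_j}$-measurable variable $z_j:=\int_{F\cap[0,t_j]}w\,dt$. For nonnegative Borel functions $\varphi_1,\varphi_2$ it follows that
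$$\mathbb E\big[\varphi_1(Y)\varphi_2(z(w))\big]=\Big(\int_0^1\varphi_1\Big)\sum_j|O_j|\,\mathbb E\big[\mathbf 1_{E_j}\varphi_2(z_j)\big].\tag{13}$$
Thus $Y$ is uniform and independent of $z(w)$, for every $w\in L^2_{\mathcal F}$.

Next, $z$ is injective on $\mathcal V:=\{v\in L^2_{\mathcal F};\ v=0\text{ off }\Phi\}$. Indeed, if $v\in\mathcal V$ and $z(v)=0$, then (13) gives $z_j=0$ a.s. on $E_j$ for all $j$. The continuous function $t\mapsto\int_0^tv$ then vanishes on every gap contained in $[0,\tau]$. These gaps are dense in $[0,\tau]$, so $v=0$.

*Optimality.* Let $w\in\mathcal U-\bar u$, so that $|z(w)|\le1/4$. The volume constraints read
$$Y+z(w)+\int_{\Phi^c}w\,dt\in[0,1].$$
Using the independence of $Y$ and $z(w)$, we obtain
$$\Upsilon_1(w)\ge\mathbb E\operatorname{dist}\big(Y+z(w),[0,1]\big)=\tfrac12\mathbb Ez(w)^2.$$
Hence $J(\bar u+w)-J(\bar u)\ge\frac12\Upsilon_1(w)\ge0$. If $J(\bar u+w)=J(\bar u)$, then $w\in\mathcal V$ and $z(w)=0$, so $w=0$.

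*The critical cone.* The formula for $\Upsilon_1$ shows that $C(\bar u)\subset\mathcal V$. Conversely, let $v\in\mathcal V$ be bounded. Put $B_k:=\{Y\notin(1/k,1-1/k)\}$ and
$$v_k:=v+\mathbf 1_{B_k}\big(z(v)^-\mathbf 1_{[4,5]}-2z(v)^+\mathbf 1_{[2,5/2]}\big).$$
This process is bounded and adapted. Its integral vanishes on $B_k$, and outside $B_k$ both volume constraints have slack at least $1/k$. So $v_k$ is radial, and $v_k\to v$ in $L^2_{\mathcal F}$. Since $\Upsilon_1(v)=0$, we get $v\in C(\bar u)$.

By density, $C(\bar u)=\mathcal V$. As $\mathbb E|\Phi|\ge1/4$, this proves (ii). The injectivity of $z$ on $\mathcal V$ proves (iii). □

**Remark 3.** For weak local solutions, properties (i)–(iii) also occur with smooth, deterministic, autonomous data. Take $\sigma=0$ and smooth compactly supported $f(u)$, $\ell(u)$, $\phi(y)$. Require that $(f,\ell)$ equal $(0,u)$ near $0$, $(u-\frac12,0)$ near $\frac12$ and $(0,-u)$ near $1$, and that $\phi(y)=-y^2/4$ on $[-1,1]$. These data satisfy (H1)–(H3), and they give the same cost as above in an $L^\infty$ neighborhood of $\bar u$.

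## 6 Appendix: An adapted error bound

**Proof of lemma 2.** We follow $u$ for as long as a feasible continuation exists, and then project it onto the face of $U$ that has become compulsory. The inequalities describing when a continuation exists are the induced constraints of Rockafellar and Wets [12]. For a single volume bound, stopping arguments of this kind appear in [2].

*Step 1: finitely many induced constraints.* Let $\Sigma$ be the unit simplex of $\mathbb R^{n_2}$. For $\pi\in\Sigma$ and $a\in U$ set
$$m_\pi(t):=\min_{a'\in U}\pi\cdot A(t)a',\qquad\lambda_\pi(t,a):=\pi\cdot A(t)a-m_\pi(t)\ge0,\qquad\beta_\pi:=\pi\cdot b-\int_0^Tm_\pi\,dt.$$
Every measurable path $u:[0,T]\to U$ satisfies
$$\int_0^T\lambda_\pi(t,u(t))\,dt-\beta_\pi=\pi\cdot\Big(\int_0^TAu\,dt-b\Big)\le V(u).\tag{14}$$
In particular $\beta_\pi\ge0$, because $\mathcal U\ne\emptyset$.

The set of integrals $\int_t^TAw$, where $w$ takes values in $U$, is a polytope. The minimum of $x\mapsto\pi\cdot x$ over it is $\int_t^Tm_\pi$. By the minimax theorem, a path $u:[0,t]\to U$ has a feasible extension to $[0,T]$ if and only if
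$$\int_0^t\lambda_\pi(t',u(t'))\,dt'\le\beta_\pi\tag{15}$$
for all $\pi\in\Sigma$.

Since $A$ has finite range and $U$ is a polytope, $\Sigma$ is a finite union of polytopes on each of which all the maps $\pi\mapsto m_\pi(t)$ are affine. It therefore suffices to impose (15) for $\pi$ in the finite set $\Pi$ of their vertices.

*Step 2: successive projections.* For $I\subset\Pi$ let
$$U_I(t):=\{a\in U;\ \lambda_\pi(t,a)\le0\text{ for all }\pi\in I\}.$$
Only finitely many systems of inequalities occur here. Hoffman's bound gives a single constant such that, whenever $U_I(t)\ne\emptyset$,
$$\operatorname{dist}(a,U_I(t))\le C\sum_{\pi\in I}\lambda_\pi(t,a)\quad\text{for all }a\in U.\tag{16}$$

Set $u^0:=u$. Given $u^l$, let $\tau_l$ be the infimum of the times at which $u^l$ violates (15) for some $\pi\in\Pi$, with $\tau_l:=T$ if there is no such time. By continuity, $\tau_l=T$ exactly when the path is feasible. Let $I_l$ be the set of $\pi\in\Pi$ for which (15) is an equality at $\tau_l$.

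The restriction of $u^l$ to $[0,\tau_l]$ has a feasible extension. By (14), this extension lies in $U_{I_l}(t)$ for a.a. $t>\tau_l$, so these sets are nonempty. Define $u^{l+1}(t)$ as the projection of $u^l(t)$ onto $U_{I_l}(t)$ when $t>\tau_l$ and this set is nonempty. Put $u^{l+1}(t):=u^l(t)$ otherwise.

For each $I$, the process $\mathbf 1_{\{\tau_l<t,\ I_l=I\}}$ is adapted and left continuous, hence progressively measurable [8]. Therefore $u^{l+1}$ is progressively measurable. For $\pi\in I_l$, (14) gives $\int_{\tau_l}^T\lambda_\pi(t,u^l)\,dt\le V(u^l)$. Together with (16), this yields
$$\int_0^T|u^{l+1}-u^l|\,dt\le CV(u^l),\qquad\text{and hence}\qquad V(u^{l+1})\le CV(u^l).\tag{17}$$

*Step 3: termination.* We have $\tau_{l+1}\ge\tau_l$. For $\pi\in I_l$, the path $u^{l+1}$ satisfies (15) with equality on all of $[\tau_l,T]$. Thus $I_l\subset I_{l+1}$.

If $\tau_{l+1}<T$, some constraint is violated immediately after $\tau_{l+1}$, and its index lies in $I_{l+1}\setminus I_l$. Likewise $I_0\ne\emptyset$ if $\tau_0<T$. So $\tau_l<T$ implies $|I_l|\ge l+1$, and therefore $\tau_{|\Pi|}=T$.

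The control $\tilde u:=u^{|\Pi|}$ belongs to $\mathcal U$. Summing (17) over the $|\Pi|$ steps gives the required estimate. □
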